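\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fop}{\mathrm F}
\newcommand{\one}{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Community Detection Threshold\\ in Contextual Multi-Layer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong, Huang and Li found the sharp threshold for detecting and weakly recovering two communities from a Gaussian covariate matrix and a fixed number of sparse networks with correlated labels. We give a short, self-contained proof of their theorem, including its running-time claim.

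Below the threshold, both impossibility results follow from one sub-Gaussian estimate and the Cauchy--Schwarz inequality. Above it, we average an unbiased path statistic over a random path whose layers form a Markov chain. The resulting matrix is the estimator, and its Frobenius norm is the test statistic. One bound on pairs of paths controls both under the planted law. A dynamic program computes the matrix exactly, using a single fixed coloring.
\end{abstract}

\tableofcontents

\section{Introduction}

In community detection one tries to infer hidden group memberships from noisy data. For one sparse network drawn from the symmetric two-community stochastic block model (SBM), doing better than chance is possible exactly above the Kesten--Stigum threshold \cite{MNS15,Mas14,MNS18}. When several sources describe the same subjects, they can be informative together although each is useless alone. Sharp thresholds of this kind were obtained for a network with covariates \cite{DMMS18,LS23}, for several networks with a common labeling \cite{MN23,CNS22}, and for networks of growing degree with correlated labelings \cite{YLS25}.

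Gong, Huang and Li \cite{GHL26} treated covariates, correlated labelings and constant degrees together. Their lower bound rests on a comparison of all mixed Bernoulli and Gaussian moments, and on a reduction from recovery to detection. Their upper bound has two separate analyses, of decorated cycles for detection and of decorated paths for recovery, followed by semidefinite rounding. They refer to earlier work for the polynomial-time evaluation of these statistics, and for the case in which one source is already informative.

This paper proves the same theorem without those components. There are two simplifications.
\begin{itemize}
\item The lower bound reduces to two one-variable inequalities for $\cosh$ and $\tanh$. Recovery is ruled out by the same computation as detection.
\item The upper bound uses one matrix for both tasks, throughout the supercritical regime. The matrix is an average over a random path, so there are no isomorphism classes to enumerate. It needs no rounding, and it is computed exactly, so there is no approximation error to analyze.
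\end{itemize}
The proofs use only elementary probability and linear algebra, including the Perron--Frobenius theorem.

\subsection{The model and the main result}

\begin{DEF}[Contextual multi-layer SBM]\label{def-model}
Fix an integer $L\ge1$ and constants $\mu\ge0$, $\gamma>0$, $\rho\in(0,1]$, as well as $\lambda_\ell>0$ and $\epsilon_\ell\in(0,1)$ for $1\le\ell\le L$. Let $n,p\to\infty$ with $n/p=\gamma$. Draw $x$ uniformly from $\{\pm1\}^n$ and set $x_\ell(i)=x(i)z_\ell(i)$, where the $z_\ell(i)$ are independent signs of mean $\rho$, independent of $x$. Given these \emph{labels}, the observations $Y,G_1,\dots,G_L$ are independent. The covariate matrix is
\[
Y=\sqrt{\mu/n}\;xu^\top+Z,
\]
where $u\in\mathbb R^p$ and $Z\in\mathbb R^{n\times p}$ have independent standard normal entries. The graph $G_\ell$ on $[n]$ contains each pair $\{i,j\}$ independently with probability $\frac{\lambda_\ell}{n}\big(1+\epsilon_\ell x_\ell(i)x_\ell(j)\big)$.

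Write $\Pb$ for this law. Under the null law $\Qb$ the observations are independent, $Y=Z$, and $G_\ell$ is an Erd\H os--R\'enyi graph with edge probability $\lambda_\ell/n$.
\end{DEF}

\begin{DEF}\label{def-tasks}
A $\{0,1\}$-valued test $\mathcal A$ achieves \emph{strong detection} if $\Pb(\mathcal A=0)+\Qb(\mathcal A=1)\to0$. An $\mathbb R^{n\times n}$-valued estimator $\mathcal X$ achieves \emph{weak recovery} if
\[
\liminf_{n\to\infty}\ \E_\Pb\bigg[\frac{\langle\mathcal X,xx^\top\rangle}{\|\mathcal X\|_\Fop\|xx^\top\|_\Fop}\bigg]>0 .
\]
The ratio is taken to be $0$ when $\mathcal X=0$.
\end{DEF}

Put $s_0=\mu^2/\gamma$ and $s_\ell=\epsilon_\ell^2\lambda_\ell$ for $\ell\geq 1$, and let
\begin{equation}\label{eq-F}
F=\max\bigg\{\max_{0\le\ell\le L}s_\ell,\ \ s_0+\sum_{\ell=1}^L\frac{\rho^4s_\ell}{1-(1-\rho^4)s_\ell}\bigg\}.
\end{equation}
A denominator can fail to be positive only if some $s_\ell>1$, and then $F>1$ however the sum is read.

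\begin{thm}[{\cite[Theorem 1.5]{GHL26}}]\label{thm-main}
If $F<1$, then no test achieves strong detection and no estimator achieves weak recovery. If $F>1$, then both are achieved by polynomial-time algorithms.
\end{thm}

The algorithms below are deterministic. As in \cite{GHL26}, they know the parameters. Time is counted in arithmetic operations.

\begin{remark}
The text of \cite{GHL26} also describes the failure of strong detection as $\mathsf{TV}(\Pb,\Qb)=o(1)$. That is more than the theorem asserts, and it does not hold. The triangle count of $G_1$ has a Poisson limit of mean $\lambda_1^3/6$ under $\Qb$ and $(1+\epsilon_1^3)\lambda_1^3/6$ under $\Pb$ \cite{MNS15}. What a bounded second moment gives, there and here, is that $\Pb$ is contiguous to $\Qb$.
\end{remark}

\subsection{Discussion and related work}

\noindent\textbf{Path statistics.} Self-avoiding walks were used for community detection by Massouli\'e \cite{Mas14}. Hopkins and Steurer \cite{HS17} analyzed them through two moments, and walks through covariates appear in \cite{LS23,CNS22}. Weighting a path by its sequence of layers is the idea of Li \cite{Li25} and of \cite{GHL26}. The latter also expresses the threshold through the transfer matrix used below. Our coefficients are theirs, up to normalization, boundary factors and a restriction to colorful paths.

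We organize the calculation as in the work of Abbe et al.\ \cite{AMM+18} on grids, which builds on \cite{BPP98}: average an unbiased statistic over a random path, and study how two independent paths intersect. Here the path is chosen so that the weight of each shared segment cancels against its probability. The same bound shows that the correlation with $xx^\top$ concentrates. This is why neither cycles nor rounding are needed.

\medskip\noindent\textbf{Color coding.} This technique is due to Alon, Yuster and Zwick \cite{AYZ95} and was brought to block models in \cite{HS17}, where one averages over many random colorings. Using more colors than path vertices is a known device \cite{HWZ08}, and deterministic forms of color coding appear in recent algorithms for mean-field spin models \cite{HLMM26,SZ26}. In our argument one fixed coloring loses an arbitrarily small factor per step, which the strict inequality $F>1$ absorbs.

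\medskip\noindent\textbf{Second moments.} Second moment bounds were used to rule out recovery in \cite{BMNN16,BMV+18,LS23}, and were controlled by sub-Gaussian estimates in \cite{PWBM18}. Inequality \eqref{eq-mgf} is an instance of Newman's Gaussian bound for ferromagnetic Ising models \cite{New75}, on a star graph. We prove it directly.

\medskip\noindent\textbf{Related models.} Yang, Sen and Lu \cite{YSL26} give a sharp spectral method for multi-view spiked Wigner matrices. Le Minh \cite{LeM27} finds the recovery threshold for one heterogeneous network with covariates. Neither model includes that of Definition~\ref{def-model}.

\subsection{Notation and paper organization}

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Fop$ denote the entrywise inner product and its norm, so $\|xx^\top\|_\Fop=n$. We always take $n$ large. Constants $C$, and those implicit in $O(\cdot)$, depend only on the fixed parameters and may change from line to line.

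We regard the covariates as layer $0$ and set $x_0=x$. For $0\le\ell,\ell'\le L$ let
\[
R_{\ell\ell'}=\E[x_\ell(i)x_{\ell'}(i)],\qquad V_{\ell\ell'}=R_{\ell\ell'}^2,\qquad M_{\ell\ell'}=\sqrt{s_\ell s_{\ell'}}\,V_{\ell\ell'}.
\]
Thus $R_{\ell\ell}=1$, $R_{0\ell}=\rho$ for $\ell\ge1$, and $R_{\ell\ell'}=\rho^2$ for distinct $\ell,\ell'\ge1$. With $r=(r_0,\dots,r_L)^\top=(1,\rho^2,\dots,\rho^2)^\top$,
\begin{equation}\label{eq-V}
V=\diag(1-r_\ell^2)+rr^\top .
\end{equation}
Let $\theta$ be the largest eigenvalue of $M$. The next lemma lets us work with $\theta$ in place of $F$.

\begin{lemma}\label{lem-theta}
If $F<1$ then $\theta<1$, and if $F>1$ then $\theta>1$.
\end{lemma}
\begin{proof}
If some $s_\ell>1$, then $F>1$ and $\theta\ge M_{\ell\ell}>1$. Otherwise $D=\diag\big(1-(1-r_\ell^2)s_\ell\big)$ is positive definite, and $\mathbb I-M=D-yy^\top$ with $y_\ell=r_\ell\sqrt{s_\ell}$. This matrix is congruent to $\mathbb I-D^{-1/2}yy^\top D^{-1/2}$, so $1-\theta$ has the sign of $1-y^\top D^{-1}y$. Finally, $y^\top D^{-1}y$ is the second entry in \eqref{eq-F}.
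\end{proof}

Section~\ref{sec-lower} treats $\theta<1$. For $\theta>1$, Section~\ref{sec-alg} gives the algorithms and reduces their correctness to three moment estimates, which are proved in Section~\ref{sec-analysis}.

\section{Information-theoretic lower bound}\label{sec-lower}

In this section $\theta<1$, and $\eta>1$ is a constant with $\eta^2\theta<1$. The event $\mathcal E=\{\|u\|^2\le\eta p\}$ has probability $1-O(1/n)$ by Chebyshev's inequality. Let $\omega=(u,x_0,\dots,x_L)$ and define the truncated likelihood ratio
\[
\mathcal L_\omega=\one_{\mathcal E}\cdot\frac{\mathrm d\Pb(\,\cdot\mid\omega)}{\mathrm d\Qb}.
\]
For an independent copy $\omega'$ of $\omega$, put
\[
\xi_\ell(i)=x_\ell(i)x'_\ell(i),\qquad S_\ell=\frac1{\sqrt n}\sum_{i=1}^n\xi_\ell(i),\qquad W=\exp\Big(\frac12\sum_{\ell=0}^Ls_\ell S_\ell^2\Big).
\]

\subsection{The detection lower bound}

\begin{proposition}\label{prop-detection-lower}
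Every test satisfies $\Pb(\mathcal A=1)\le O(1/n)+C\,\Qb(\mathcal A=1)^{1/2}$. Hence strong detection is impossible.
\end{proposition}

The proof uses two lemmas.

\begin{lemma}\label{lem-replica}
For all values of the two sets of labels, $\E_{u,u'}\E_\Qb[\mathcal L_\omega\mathcal L_{\omega'}]\le W^\eta$.
\end{lemma}
\begin{proof}
The expectation under $\Qb$ factors over the layers. Apart from the two indicators, layer $0$ gives $\exp(\mu S_0\langle u,u'\rangle/\sqrt n)$. Drop the indicator for $u'$ and average over $u'$. The result is $\exp(\mu^2S_0^2\|u\|^2/(2n))$, which is at most $\exp(\eta s_0S_0^2/2)$ on $\mathcal E$.

The likelihood ratios of $\mathrm{Ber}(a)$ and $\mathrm{Ber}(a')$ with respect to $\mathrm{Ber}(a_0)$ have inner product $1+\frac{(a-a_0)(a'-a_0)}{a_0(1-a_0)}$. So a layer $\ell\ge1$ gives
\[
\prod_{i<j}\Big(1+\frac{s_\ell}{n-\lambda_\ell}\,\xi_\ell(i)\xi_\ell(j)\Big)\le\exp\Big(\frac{n s_\ell S_\ell^2}{2(n-\lambda_\ell)}\Big)\le\exp(\eta s_\ell S_\ell^2/2).\qedhere
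\]
\end{proof}

\begin{lemma}\label{lem-W}
If $a>0$ and $a\theta<1$, then $\E W^a\le(1-a\theta)^{-(L+1)/2}$.
\end{lemma}
\begin{proof}
For $t\in\mathbb R^{L+1}$ let $|t|$ be the vector of absolute values. We claim that
\begin{equation}\label{eq-mgf}
\E e^{\langle t,S\rangle}\le\exp\big(\tfrac12|t|^\top V|t|\big).
\end{equation}
The subjects are i.i.d., so it suffices to prove this with $S$ replaced by the vector $\xi$ of one subject. The sign $\xi_0$ is uniform, and given $\xi_0$ the $\xi_\ell$ are independent signs with means $r_\ell\xi_0$. Hence
\[
\E e^{\langle t,\xi\rangle}=\prod_{\ell=0}^L\cosh t_\ell\cdot\E\prod_{\ell=0}^L(1+\xi_0r_\ell\tanh t_\ell).
\]
The last expectation is a polynomial with nonnegative coefficients in the numbers $r_\ell\tanh t_\ell$. So we may assume $t\ge0$. Then
\[
r_\ell\tanh t_\ell\le\tanh(r_\ell t_\ell),\qquad \cosh t_\ell\le e^{(1-r_\ell^2)t_\ell^2/2}\cosh(r_\ell t_\ell).
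\]
The first inequality is concavity. The second follows by integrating $\tanh y\le y$ from $r_\ell t_\ell$ to $t_\ell$. Substituting both gives
\[
\E e^{\langle t,\xi\rangle}\le e^{\sum_\ell(1-r_\ell^2)t_\ell^2/2}\;\E e^{\xi_0\langle r,t\rangle}\le e^{\sum_\ell(1-r_\ell^2)t_\ell^2/2+\langle r,t\rangle^2/2},
\]
which is the claim, by \eqref{eq-V}.

Now take $t_\ell=\sqrt{as_\ell}\,g_\ell$ for an independent standard Gaussian vector $g$. Then $W^a=\E_ge^{\langle t,S\rangle}$ and $|t|^\top V|t|=a|g|^\top M|g|\le a\theta\|g\|^2$. Therefore $\E W^a\le\E e^{a\theta\|g\|^2/2}=(1-a\theta)^{-(L+1)/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-detection-lower}]
We have $\Pb(\mathcal A=1)\le\Pb(\mathcal E^c)+\E_\Qb[\mathcal A\cdot\E_\omega\mathcal L_\omega]$. The two lemmas give $\E_\Qb[(\E_\omega\mathcal L_\omega)^2]\le\E W^\eta=O(1)$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{The recovery lower bound}

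\begin{proposition}\label{prop-recovery-lower}
For every estimator, the expectation in Definition~\ref{def-tasks} is at most $Cn^{-1/2}$. Hence weak recovery is impossible.
\end{proposition}
\begin{proof}
Normalize so that $\|\mathcal X\|_\Fop\in\{0,1\}$, and let $\Psi=\E_\omega[\mathcal L_\omega\,xx^\top]$. By Cauchy--Schwarz,
\[
\tfrac1n\E_\Pb\langle\mathcal X,xx^\top\rangle\le\Pb(\mathcal E^c)+\tfrac1n\E_\Qb\langle\mathcal X,\Psi\rangle\le O(1/n)+\tfrac1n\big(\E_\Qb\|\Psi\|_\Fop^2\big)^{1/2}.
\]
Since $\langle xx^\top,x'x'^\top\rangle=nS_0^2$, Lemma~\ref{lem-replica} gives $\E_\Qb\|\Psi\|_\Fop^2\le n\,\E[S_0^2W^\eta]$. Each moment of $S_0$ is $O(1)$ by \eqref{eq-mgf}, and $\E W^{\eta^2}=O(1)$ by Lemma~\ref{lem-W}. So $\E[S_0^2W^\eta]=O(1)$ by H\"older's inequality.
\end{proof}

With Lemma~\ref{lem-theta}, these two propositions prove the first half of Theorem~\ref{thm-main}.

\section{Efficient algorithms based on a random decorated path}\label{sec-alg}

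From now on $\theta>1$. Fix a constant $\eta>1$ with $\tau:=\eta^3/\theta<1$, and a positive integer $B$ with $1-1/B>1/\eta$. The path length is
\[
k=\Big\lceil\frac{2\log n}{\log(1/\tau)}\Big\rceil,\qquad\text{so that }\tau^k\le n^{-2}.
\]

\subsection{The statistic}

The \emph{color} $\col(i)$ of an integer $i$ is its residue modulo $Bk$. A sequence is \emph{colorful} if its entries have distinct colors. In particular, its entries are then distinct.

The nonnegative matrix $(V_{\ell\ell'}s_{\ell'})$ has the same eigenvalues as $M$. By Perron--Frobenius there is a nonzero vector $h\ge0$ with $\sum_{\ell'}V_{\ell\ell'}s_{\ell'}h_{\ell'}=\theta h_\ell$ for all $\ell$. The entries of $V$ lie in $[\rho^4,1]$, so this equation shows that $h$ is positive and $h_{\ell'}/h_\ell\le\rho^{-4}$. It also shows that
\[
T_{\ell\ell'}=\frac{V_{\ell\ell'}s_{\ell'}h_{\ell'}}{\theta h_\ell}
\]
is a transition matrix on the layers $\{0,\dots,L\}$.

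\begin{DEF}[Random decorated path]\label{def-path}
Choose independently of each other and of the model:
\begin{itemize}
\item \emph{vertices} $v=(v_0,\dots,v_k)$, uniform among colorful sequences in $[n]$;
\item \emph{columns} $b=(b_1,\dots,b_k)$, uniform among colorful sequences in $[p]$;
\item \emph{layers} $w=(w_1,\dots,w_k)$, from the Markov chain $T$ started at $w_0=0$.
\end{itemize}
Let $H=(v,w)$ be the path with edges $e_t=(\{v_{t-1},v_t\},w_t)$, $1\le t\le k$. Edges in different layers count as different edges. We write $\Av$ for the average over these choices, and consider only paths of positive probability.
\end{DEF}

The \emph{weight} of a word $a=(a_1,\dots,a_m)$ of layers is
\[
q(a)=\prod_{j=1}^ms_{a_j}\prod_{j=1}^{m-1}V_{a_ja_{j+1}} .
\]
The empty word has weight $1$, and reversing a word preserves its weight. The next lemma says that the random path is well spread out.

\begin{lemma}\label{lem-spread}
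\textup{(a)} The probability that $d$ given entries of $v$ take prescribed values is at most $(\eta/n)^d$. For $b$ it is at most $(\eta/p)^d$.

\textup{(b)} Given $w_0,\dots,w_t$, the probability that the next $m$ layers spell $a$ is at most $\rho^{-4}q(a)\theta^{-m}$.
\end{lemma}
\begin{proof}
Given all other entries of $v$, an entry is uniform on a set of size at least $n-k(\frac n{Bk}+1)\ge n/\eta$. So it takes any particular value with probability at most $\eta/n$, also when fewer entries are given. The chain rule proves (a) for $v$, and $b$ is treated in the same way. For (b) with $m\ge1$, the transition probabilities multiply to $V_{w_ta_1}\,q(a)\theta^{-m}\,h_{a_m}/h_{w_t}$.
\end{proof}

For an edge $e=(\{i,j\},\ell)$ and a column $\beta\in[p]$, define
\[
A(e,\beta)=\begin{cases}\dfrac n\mu\,Y_{i\beta}Y_{j\beta},&\ell=0,\\[2ex]
\dfrac n{\epsilon_\ell\lambda_\ell}\Big(G_\ell(i,j)-\dfrac{\lambda_\ell}n\Big),&\ell\ge1.\end{cases}
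\]
A network edge ignores its column. If $\mu=0$, then no path has an edge in layer $0$, and we set $A=0$ there. With the convention $w_0=w_{k+1}=0$, put
\[
c(w)=\prod_{t=0}^kR_{w_tw_{t+1}},\qquad f(H,b)=\frac1{c(w)}\prod_{t=1}^kA(e_t,b_t).
\]
The statistic is the $n\times n$ matrix
\begin{equation}\label{eq-Phi}
\Phi_{ij}=\Av\big[\one\{v_0=i,\ v_k=j\}\,f(H,b)\big].
\end{equation}
It is a deterministic function of the observations.

\begin{lemma}\label{lem-compute}
The matrix $\Phi$ can be computed in $n^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Fix $i$. We use a table $D_t(j,\ell,I,J)$, where $I$ and $J$ are sets of colors. Let $D_0$ equal $1$ at $(i,0,\{\col(i)\},\emptyset)$ and $0$ elsewhere. For $t\ge1$, let $D_t(j,\ell,I,J)$ be $0$ if $\col(j)\notin I$, and otherwise
\[
\sum_{j'\ne j}\ \sum_{\ell'}\ \sum_{\beta:\,\col(\beta)\in J}D_{t-1}\big(j',\ell',I\setminus\{\col(j)\},J\setminus\{\col(\beta)\}\big)\,\frac{T_{\ell'\ell}}{R_{\ell'\ell}}\,A\big((\{j',j\},\ell),\beta\big).
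\]
By induction, $D_t(j,\ell,I,J)$ sums the products of the factors $(T/R)A$ over all colorful choices of the first $t$ steps that start at $i$, end at $j$ in layer $\ell$, and use vertex colors $I$ and column colors $J$. Hence
\[
\Phi_{ij}=\frac1N\sum_{\ell,I,J}\frac{D_k(j,\ell,I,J)}{R_{\ell0}},
\]
where $N$ is the number of colorful pairs $(v,b)$. To get $N$, run the same recursion with $A$ and $R$ replaced by $1$ and sum over $i,j,\ell,I,J$. The total cost is $O(k\,4^{Bk}n^3p\,(L+1)^2)$, and $k=O(\log n)$.
\end{proof}

\subsection{Guarantees for detection and recovery}

\begin{proposition}\label{prop-moments}
The matrix $\Phi$ satisfies:
\begin{enumerate}
\item[\textup{(i)}] $\E_\Pb\langle\Phi,xx^\top\rangle=1$ and $\E_\Pb[\langle\Phi,xx^\top\rangle^2]\le1+o(1)$;
\item[\textup{(ii)}] $\E_\Pb\|\Phi\|_\Fop^2=O(n^{-2})$;
\item[\textup{(iii)}] $\E_\Qb\|\Phi\|_\Fop^2=O(n^{-3})$.
\end{enumerate}
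\end{proposition}

This is proved in Section~\ref{sec-analysis}. Together with Lemmas~\ref{lem-theta} and~\ref{lem-compute}, the following consequence gives the second half of Theorem~\ref{thm-main}.

\begin{thm}\label{thm-upper}
The test $\mathcal A=\one\{\|\Phi\|_\Fop\ge\frac1{2n}\}$ achieves strong detection, and the estimator $\mathcal X=\Phi$ achieves weak recovery.
\end{thm}
\begin{proof}
By (i) and Chebyshev's inequality, the event $\mathcal G=\{\langle\Phi,xx^\top\rangle\ge\frac12\}$ has probability $1-o(1)$ under $\Pb$. On $\mathcal G$ we have $\mathcal A=1$ by Cauchy--Schwarz. By (iii) and Markov's inequality, $\Qb(\mathcal A=1)=O(1/n)$.

By (ii) there is a constant $K$ with $\Pb(\|\Phi\|_\Fop\le K/n)\ge\frac12$. The ratio $\langle\Phi,xx^\top\rangle/(n\|\Phi\|_\Fop)$ is at least $1/(2K)$ when this event and $\mathcal G$ both occur. It is positive on $\mathcal G$, and at least $-1$ always. So its mean is at least $1/(4K)-o(1)$.
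\end{proof}

\section{Statistical analysis of the path average}\label{sec-analysis}

Let $X(H)=x(v_0)x(v_k)\Av_bf(H,b)$, where only the columns are averaged. If $H'=(v',w')$ is an independent copy of $H$, then \eqref{eq-Phi} gives
\begin{equation}\label{eq-identities}
\langle\Phi,xx^\top\rangle=\Av X(H),\qquad \|\Phi\|_\Fop^2=\Av\big[\one\{v_0=v_0',\ v_k=v_k'\}\,X(H)X(H')\big].
\end{equation}

\subsection{Moments of one and two paths}

Write $\E_*$ for expectation under $\Pb$ given the labels, with $u$ still random. Given the labels, the columns of $Y$ and the entries of the graphs are all independent. For $e=(\{i,j\},\ell)$ let $\chi_e=x_\ell(i)x_\ell(j)$ and $s_e=s_\ell$. Then
\begin{align}
\E_*A(e,\beta)&=\chi_e&&\text{for every edge }e,\label{eq-first}\\
\E_*[A(e,\beta)^2]&=\frac n{s_e}\,(\alpha_e+\alpha'_e\chi_e)&&\text{for $e$ in a layer }\ell\ge1,\label{eq-network}\\
\E_*[A(e,\beta)A(e',\beta)]&=\kappa_j\,\chi_e\chi_{e'}&&\text{for $e,e'$ in layer $0$ with $j$ common endpoints.}\label{eq-column}
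\end{align}
The Bernoulli second moment gives $\alpha_e=1-\lambda_\ell/n$ and $\alpha'_e=\epsilon_\ell(1-2\lambda_\ell/n)$, both in $[0,1]$. For layer $0$, note that given the labels and $u_\beta$, the variables $\sqrt{n/\mu}\,x(i)Y_{i\beta}$ are independent with mean $u_\beta$ and variance $n/\mu$. Hence $\kappa_j=\E[u_\beta^{4-2j}(u_\beta^2+n/\mu)^j]$, that is,
\[
\kappa_0=3,\qquad\kappa_1=3+n/\mu,\qquad\kappa_2=3+2n/\mu+n^2/\mu^2 .
\]

By \eqref{eq-first}, $c(w)\,\E_*X(H)=\prod_{t=0}^kx_{w_t}(v_t)x_{w_{t+1}}(v_t)$. When the labels are averaged, the vertex $v_t$ contributes $R_{w_tw_{t+1}}$, which we call \emph{its factor} in $c(w)$. So
\begin{equation}\label{eq-mean}
\E_\Pb X(H)=1\quad\text{for every }H.
\end{equation}

The common vertices and common edges of two paths $H,H'$ form a graph, whose connected components we call \emph{blocks}. Each block is a subpath of both paths, possibly a single vertex. Its \emph{word} lists the layers of its edges in the order of $H$. A vertex of a block is \emph{interior} if it meets two edges of the block. Each block has at most two other vertices.

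\begin{lemma}\label{lem-pair}
Suppose the blocks of $H,H'$ have words $a^1,\dots,a^d$ of lengths $m_1,\dots,m_d\ge0$, where $d\geq0$. Then, uniformly in $H$ and $H'$,
\[
\big|\E_\Pb[X(H)X(H')]\big|\le(1+o(1))\prod_{i=1}^d\frac{C\,(\eta^2n)^{m_i}}{q(a^i)} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the covariates.} In this step $t$ and $t'$ range over the layer-$0$ edges of $H$ and $H'$. If there are none in $H$, put $\Gamma=1$ below. Let $j(t,t')$ be the number of endpoints that $e_t$ and $e'_{t'}$ share. By \eqref{eq-first} and \eqref{eq-column}, after applying $\E_*$ and averaging over $b,b'$, the layer-$0$ edges of the two paths contribute the product of their signs $\chi_e$ times
\[
\Gamma=\Av_{b,b'}\prod_{(t,t'):\,b_t=b'_{t'}}\kappa_{j(t,t')}
\le\Av_{b,b'}\prod_t\Big(1+\sum_{t'}\kappa_{j(t,t')}\one\{b'_{t'}=b_t\}\Big)
\le\prod_t\Big(1+\frac\eta p\sum_{t'}\kappa_{j(t,t')}\Big).
\]
For the last inequality, fix $b$ and expand the product. A term that uses some $t'$ twice vanishes, because the $b_t$ are distinct. Lemma~\ref{lem-spread}(a) bounds every other term.

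For each $t$, at most four $t'$ have $j(t,t')\ge1$. Also, $j(t,t')=2$ means $e_t=e'_{t'}$. So the $t$-th factor on the right is
\begin{itemize}
\item $\eta n^2/(\mu^2p)+O(1)\le\eta^2n/s_0$ if $e_t$ is a common edge;
\item $O(1)$ if $e_t$ is not common but meets a block, which happens for at most $2d$ edges;
\item $1+O(k/n)$ otherwise.
\end{itemize}
As $k^2=o(n)$, we get $0\le\Gamma\le(1+o(1))\,C^d\prod_e(\eta^2n/s_e)$, the product being over the common edges in layer $0$.

\emph{Step 2: the networks.} Let $U$ be the set of common edges in layers $\ell\ge1$, and let $\Delta$ be the set of edges, in any layer, that lie in exactly one of the paths. A common edge in layer $0$ has sign $\chi_e^2=1$. So by \eqref{eq-first} and \eqref{eq-network},
\begin{equation}\label{eq-pair}
\E_\Pb[X(H)X(H')]=\Gamma\prod_{e\in U}\frac n{s_e}\cdot\frac{\E\big[x(v_0)x(v_k)x(v'_0)x(v'_k)\prod_{e\in\Delta}\chi_e\prod_{e\in U}(\alpha_e+\alpha'_e\chi_e)\big]}{c(w)\,c(w')}.
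\end{equation}
Expand the last product according to the set $U'\subseteq U$ of edges at which $\alpha_e'\chi_e$ is chosen. Each term is a coefficient in $[0,1]$ times a monomial in the labels, whose expectation factors over the vertices.

An interior vertex of a block meets no edge of $\Delta$ and is not an endpoint of either path. If exactly one of its two edges is in $U'$, it contributes a single label, of mean zero. Thus, in a nonzero term, $U'$ contains all or none of the edges of each block. There are at most $2^d$ such terms.

In each of them, a vertex lying on only one path contributes exactly its factor in $c(w)$ or $c(w')$, which cancels. A common vertex contributes at most $1$ in absolute value to the numerator. Its two factors in the denominator multiply to $V_{\ell\ell'}$ if it is interior with edges in layers $\ell,\ell'$, and to at least $\rho^4$ in any case. So the fraction in \eqref{eq-pair} is at most
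\[
\prod_{i=1}^d\frac{2\rho^{-8}}{\prod_{j=1}^{m_i-1}V_{a^i_ja^i_{j+1}}}
\]
in absolute value. By Step 1, the factor in front of it is at most $(1+o(1))\,C^d\prod_e(\eta^2n/s_e)$, now over all common edges. Multiplying the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-moments}}

A block with $m$ edges occupies positions $t,\dots,t+m$ of $v$ and positions $t',\dots,t'+m$ of $v'$, in the same order ($+$) or in opposite orders ($-$). Call $(t,t',m,\pm)$ its \emph{location}, with sign $+$ if $m=0$. The \emph{pattern} of $(H,H')$ is the set of locations of its blocks.

\begin{lemma}\label{lem-pattern}
Uniformly over sets $\Pi$ of locations,
\[
\Av\Big[\one\{(H,H')\text{ has pattern }\Pi\}\,\big|\E_\Pb[X(H)X(H')]\big|\Big]\le(1+o(1))\prod_{(t,t',m,\pm)\in\Pi}\frac{C\tau^m}n .
\]
\end{lemma}
\begin{proof}
Fix $H$, and suppose that $\Pi$ can occur. Then $H$ and $\Pi$ determine the blocks and their words $a^1,\dots,a^d$. The pattern prescribes $\sum_i(m_i+1)$ entries of $v'$. It also forces $w'$ to spell each $a^i$, or its reverse, on prescribed disjoint intervals. By Lemma~\ref{lem-spread} and the independence of $v'$ and $w'$, this has probability at most
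\[
\prod_{i=1}^d\Big(\frac\eta n\Big)^{m_i+1}\rho^{-4}\,q(a^i)\,\theta^{-m_i}.
\]
Multiply by the bound in Lemma~\ref{lem-pair}. The weights $q(a^i)$ cancel, and the $i$-th block leaves $C(\eta^3/\theta)^{m_i}/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-moments}]
Let $\delta=\sum_{m\ge0}C\tau^m/n=O(1/n)$, with $C$ from Lemma~\ref{lem-pattern}. There are at most $2(k+1)^2$ locations for each $m$. So the products in that lemma, summed over all sets $\Pi$, give
\begin{equation}\label{eq-sum}
\prod_{(t,t',m,\pm)}\Big(1+\frac{C\tau^m}n\Big)\le\exp\big(2(k+1)^2\delta\big)=1+o(1).
\end{equation}

(i) The mean is $1$ by \eqref{eq-identities} and \eqref{eq-mean}. The second moment is $\Av\E_\Pb[X(H)X(H')]$, which is at most $1+o(1)$ by Lemma~\ref{lem-pattern} and \eqref{eq-sum}.

(ii) By \eqref{eq-identities}, only pairs with $v_0=v_0'$ and $v_k=v_k'$ count. The pattern of such a pair either equals $\{(0,0,k,+)\}$, or contains two distinct locations of the forms $(0,0,m,+)$ and $(k-m',k-m',m',+)$. In the second case, sum over $m$ and $m'$, and use \eqref{eq-sum} for the other locations. This gives
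\[
\E_\Pb\|\Phi\|_\Fop^2\le(1+o(1))\Big(\frac{C\tau^k}n+\delta^2\Big)=O(n^{-2}).
\]

(iii) Under $\Qb$, the variables $Y_{i\beta}$ and $G_\ell(i,j)-\lambda_\ell/n$ are independent and centered, and $f(H,b)$ is a multiple of a product of distinct ones. So $\E_\Qb[f(H,b)f(H',b')]$ vanishes unless the two products use the same variables. When $v_0=v'_0$, this forces $H'=H$, and $b'_t=b_t$ whenever $w_t=0$.

For $H'=H$, a network edge $e$ contributes at most $n/s_e$. An edge in layer $0$ contributes $n^2/\mu^2$, times a factor $\eta/p$ from Lemma~\ref{lem-spread}(a) for the agreement of its columns. That product is $\eta n/s_0$. Hence
\[
\Av_{b,b'}\E_\Qb[f(H,b)f(H,b')]\le\frac1{c(w)^2}\prod_{t=1}^k\frac{\eta n}{s_{w_t}}\le\frac{\rho^{-4}(\eta n)^k}{q(w)} .
\]
Given $H$, the event $H'=H$ has probability at most $\rho^{-4}(\eta/n)^{k+1}q(w)\theta^{-k}$ by Lemma~\ref{lem-spread}. Therefore $\E_\Qb\|\Phi\|_\Fop^2\le\rho^{-8}\eta\,\tau^k/n=O(n^{-3})$.
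\end{proof}

This completes the proof of Theorem~\ref{thm-main}.

\end{document}
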